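# A short proof of the weighted empirical likelihood ratio expansion for quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren (2008) gave a fourth order expansion of a smoothed weighted empirical log-likelihood ratio for quantiles with censored data, and deduced a coverage accuracy equation. We obtain the expansion to every order from one contour integral, with a closed formula for the coefficients and an explicit remainder bound. The coverage equation follows in a few lines. It contains one term that the original argument omits: the probability that the estimator lies outside the range of the expansion. An example shows that this term cannot be deleted under the printed hypotheses alone. Under the usual sampling and consistency conditions it is exponentially small, for every type of censoring considered, and the equation then holds as originally stated.

## 1. Introduction

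Higher order results for the empirical likelihood of Owen (1988) are usually obtained by expanding a Lagrange multiplier and substituting the result into an expansion of the logarithm; see DiCiccio, Hall and Romano (1991) and, for quantiles, Chen and Hall (1993). Peng and Schick (2013) give deterministic error bounds for the quadratic approximation, and Shen and Xu (2026) give a third order expansion in growing dimension.

Ren (2008) took the substitution route for the quantile

$$\theta_0=F_0^{-1}(q),\qquad 0<q<1,$$

of a continuous lifetime distribution function (d.f.) $F_0$. The lifetimes $X_1,\dots,X_n$ are i.i.d. from $F_0$. They are observed in one of the following ways, with censoring variables independent of the lifetimes.

***Right or doubly censored sample.*** $X_i$ is recorded if it lies in $(0,Y_i]$, respectively $(Z_i,Y_i]$. Otherwise one records the side on which it falls and the corresponding endpoint.

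***Interval censored sample.*** One records $Y_i$ (Case 1) or $Z_i<Y_i$ (Case 2), and which of the resulting intervals contains $X_i$.

***Partly interval censored sample.*** The first $n_1$ lifetimes are recorded. The others are interval censored by one examination time each, or by $N$ examination times.

The main result of that paper, its Theorem 1, consists of an expansion and a coverage equation. The proof bounds the multiplier, differentiates an inverse function four times, and composes two Taylor expansions while tracking three remainders. The algebra is carried out for order two and omitted for orders three and four. This article does the following.

(a) We prove the expansion for all orders at once. The log-likelihood ratio is the integral of an inverse function, so no series has to be substituted into the logarithm. The single inequality $\operatorname{Re}(1+\zeta)^{-1}>1/2$ for $|\zeta|<1$ gives the existence of the multiplier, the convergence of the series and the remainder bound.

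(b) We deduce the coverage equation under the original hypotheses, with an additional term $\pi_n\to0$. This correction is necessary: Section 4 gives interval censored data that satisfy all the printed hypotheses and violate the printed equation. Corollary 1, which has no counterpart in the original proof, removes the term under the usual conditions.

The tools are classical. The form of the optimal weights is Owen's. The contour integral is the standard proof of Lagrange's inversion formula (Whittaker and Watson (1927), Section 7.32). Computing a Legendre transform by inverting a series and integrating is also known; see Jackson, Kempf and Morales (2017) for formal series. The last step in the proof of Theorem 1(ii), and the argument in the Appendix, follow Ren (2008). No result of that paper is assumed.

Section 2 fixes notation and Section 3 states the results. Section 4 contains the example and concluding remarks. The proofs are in Section 5.

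## 2. Weighted empirical likelihood

Let $\hat F_n$ be the nonparametric maximum likelihood estimator (NPMLE) of $F_0$, made proper by assigning any missing mass to the largest observation. Write

$$\hat F_n(t)=\sum_{i=1}^m\hat p_iI\{W_i\le t\},\qquad \hat p_i>0,\quad\sum_{i=1}^m\hat p_i=1,$$

where $0<W_1<\dots<W_m$ are among the recorded lifetimes and censoring times. Put $W_0=0$. For a probability vector $\boldsymbol p=(p_1,\dots,p_m)$, the *weighted empirical likelihood ratio* and the smoothed d.f. are

$$R(\boldsymbol p)=\prod_{i=1}^m(p_i/\hat p_i)^{n\hat p_i},\qquad \tilde F_{\boldsymbol p}(t)=\sum_{i=1}^mp_iH_i(t),\qquad H_i(t)=\min\Big\{1,\frac{(t-W_{i-1})^+}{W_i-W_{i-1}}\Big\}.$$

We also write

$$\hat\eta=\tilde F_{\hat{\boldsymbol p}}(\theta_0),\qquad U_i=H_i(\theta_0)-q,\qquad\hat\mu_j=\sum_{i=1}^m\hat p_iU_i^j.$$

Thus $|U_i|\le1$ and $\hat\mu_1=\hat\eta-q$.

## 3. Weighted empirical likelihood ratio confidence intervals

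Let $r(\theta)=\sup\{R(\boldsymbol p):\tilde F_{\boldsymbol p}^{-1}(q)=\theta\}$, with $\sup\emptyset=0$. For $0<c_n<1$, let $X_L$ and $X_U$ be the infimum and supremum of $\{\tilde F_{\boldsymbol p}^{-1}(q):R(\boldsymbol p)\ge c_n\}$. The Appendix verifies that

$$r(\theta_0)=\sup\Big\{R(\boldsymbol p):\sum_ip_iU_i=0\Big\},\qquad X_L\le\theta_0\le X_U\iff r(\theta_0)\ge c_n.\tag{3.1}$$

Let $[z^j]$ denote the $j$th Taylor coefficient at the origin. When $\hat\mu_2>0$, define

$$v(z)=\sum_{i=1}^m\frac{\hat p_iU_i^2}{1+zU_i},\qquad\beta_j=[z^j]\,v(z)^{-j-1},\qquad\hat a_j=\frac{2\hat\mu_2\beta_j}{(j+1)(j+2)},\tag{3.2}$$

so that $\hat a_0=1$, and put

$$B_n^{(k)}=\frac{n(\hat\eta-q)^2}{\hat\mu_2}\Big(1+\sum_{j=1}^k\hat a_j(\hat\eta-q)^j\Big).$$

The value given to $B_n^{(k)}$ when $\hat\mu_2=0$ is immaterial. For a sequence $C_n\to\infty$, let

$$A_n^{(k)}=n^{-1}C_n^2B_n^{(k)},\qquad T_n=-2n^{-1}C_n^2\log r(\theta_0),\qquad\tilde c_n=-2n^{-1}C_n^2\log c_n,$$

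and let $F_{n,k}$ be the d.f. of $A_n^{(k)}$. By (3.1), the interval covers $\theta_0$ exactly when $T_n\le\tilde c_n$. Finally, put

$$\sigma=q(1-q)/2,\qquad E_n=\{\hat\mu_2\ge\sigma,\ |\hat\eta-q|\le\hat\mu_2/8\},\qquad\pi_n=P(E_n^c).$$

Ren's assumptions are:

- (AS1) $C_n(\hat\eta-q)=O_p(1)$.
- (AS2) $\hat\eta\to q$ almost surely.
- (AS3) $\hat\mu_2\to q(1-q)$ almost surely.
- (AS4) $A_n^{(0)}$ has a limiting d.f. $G_0$, continuous with bounded derivative on a finite interval $[a,b]$, $a>0$. For some $\delta>0$ and all large $n$, $[\tilde c_n-\delta,\tilde c_n+\delta]\subset[a,b]$.

We do not need (AS1).

**Theorem 1.** *Assume* (AS2) *and* (AS3), *and fix any integer $k\ge0$.*

(i) *Almost surely, $E_n$ occurs for all large $n$; in particular, $\pi_n\to0$. On $E_n$,*

$$-2\log r(\theta_0)=B_n^{(k)}+n(\hat\eta-q)^{k+3}r_{n,k},\qquad|r_{n,k}|\le(2/\sigma)^{k+2}.\tag{3.3}$$

*The first four coefficients are*

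$$\begin{aligned}
\hat a_1&=2\hat\mu_3/(3\hat\mu_2^2),\qquad\hat a_2=\hat\mu_2^{-4}\big(\hat\mu_3^2-\tfrac12\hat\mu_2\hat\mu_4\big),\\
\hat a_3&=2\hat\mu_2^{-6}\big(\hat\mu_3^3+\tfrac15\hat\mu_2^2\hat\mu_5-\hat\mu_2\hat\mu_3\hat\mu_4\big),\\
\hat a_4&=\hat\mu_2^{-8}\big(\tfrac{14}3\hat\mu_3^4-\tfrac13\hat\mu_2^3\hat\mu_6+\hat\mu_2^2\hat\mu_4^2+2\hat\mu_2^2\hat\mu_3\hat\mu_5-7\hat\mu_2\hat\mu_3^2\hat\mu_4\big).
\end{aligned}\tag{3.4}$$

(ii) *If* (AS4) *also holds, then, with $\|\cdot\|_{[a,b]}$ the supremum norm on $[a,b]$,*

$$\big|P\{X_L\le\theta_0\le X_U\}-P\{A_n^{(k)}\le\tilde c_n\}\big|\le2\|F_{n,k}-G_0\|_{[a,b]}+O\big(C_n^{-(k+1)}\big)+\pi_n.\tag{3.5}$$

The term $\pi_n$ is negligible under the following condition.

**(R)** The censoring variables are jointly independent of the lifetimes. For right, doubly or interval censored data, they are i.i.d. across subjects and $\|\hat F_n-F_0\|=\sup_t|\hat F_n(t)-F_0(t)|\to0$ in probability. For partly interval censored data, $N$ is fixed and $\liminf n_1/n>0$.

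**Corollary 1.** *Under* (R), *$\pi_n=O(e^{-\kappa n})$ for some $\kappa>0$. If also* (AS2)–(AS4) *hold and $\log C_n=o(n)$, then*

$$P\{X_L\le\theta_0\le X_U\}=P\{A_n^{(k)}\le\tilde c_n\}+O\big(\|F_{n,k}-G_0\|_{[a,b]}\big)+O\big(C_n^{-(k+1)}\big).\tag{3.6}$$

**Remark 1.** *Relation to the original statement.* Part (i) contains Ren's Theorem 1(i), which has $k\le4$ and an unspecified constant. Ren's Theorem 1(ii) asserts (3.6) under (AS1)–(AS4) alone. Between its displays (6.19) and (6.21), that proof takes inequalities that hold almost surely for large $n$ and uses them inside a probability at fixed $n$. This is where $\pi_n$ is lost.

**Remark 2.** *Assumptions of Corollary* 1. Uniform consistency of $\hat F_n$ is the property by which Ren (2008, Remarks 1 and 2) verifies (AS2) and (AS3) for each type of data. The only rates used there are $C_n=n^{1/2}$ and $C_n=n^{1/3}$.

## 4. An example and concluding remarks

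### The term $\pi_n$ cannot always be deleted

Take $k=1$, $q=0.01$ and $C_n=n^{1/3}$. Let $F_0$ be continuous, below $q$ on $[0,1)$ and equal to $q$ on $[1,5]$, so that $\theta_0=1$. Let $V$ be uniform on $(0,1)$ and independent of the lifetimes. With $s_i=1/\log(i+2)$, put

$$h_i=\begin{cases}1/4,&V\le s_i,\\1-V/(2i^{1/3}),&V>s_i.\end{cases}$$

Consider Case 2 interval censoring with $Z_i=1/h_i$ and $Y_i=5$.

The $Z_i$ are nonincreasing and lie in $(1,4]$. Let $\nu$ be the last $i\le n$ with $X_i\le1$. With the usual convention of placing mass at right endpoints, $\hat F_n$ has mass $\hat p_1=n^{-1}\#\{i:X_i\le1\}$ at $Z_\nu$ and the remaining mass at $5$. Hence $(U_1,U_2)=(h_\nu-q,-q)$. Almost surely $\hat p_1\to q$ and $h_\nu\to1$, which gives (AS2) and (AS3).

Outside an event of probability $O(n^{-1/2})$, we have $|\hat p_1-q|\le n^{-2/5}$, $\nu\ge n-\sqrt n$ and $V\notin(s_n,s_\nu]$. There are then two cases, in which all error terms are uniform.

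- If $V>s_n$, then $C_n(\hat\eta-q)=-qV/2+O(n^{-1/15})$ and $\hat\mu_2=q(1-q)+O(n^{-1/3})$. By (3.3), both $T_n$ and $A_n^{(1)}$ equal $V^2/396+O(n^{-1/15})$.
- If $V\le s_n$, then $(\hat\mu_1,\hat\mu_2,\hat\mu_3)=(-0.0075,\ 0.000675,\ 0.00013725)+o(1)$. Thus $1+\hat a_1\hat\mu_1=-41/81+o(1)$, and $A_n^{(1)}<0$ for large $n$. The constraint in (3.1) forces $p_1=0.04$, whereas $\hat p_1=0.01+o(1)$. So $T_n$ is of exact order $n^{2/3}$.

Consequently (AS1) and (AS4) hold, with $G_0$ the continuous d.f. of $V^2/396$ and any constants $0<a<\tilde c_n\equiv c<b<1/396$. Moreover,

$$\|F_{n,1}-G_0\|_{[a,b]}=O(n^{-1/15}),\qquad P\{X_L\le\theta_0\le X_U\}=G_0(c)-s_n+O(n^{-1/15}).$$

Since $s_n\sim1/\log n$, equation (3.6) fails.

### Concluding remarks

The proof of Theorem 1 uses nothing about censoring. Sampling conditions enter only through the size of $\pi_n$. The examination times in the example are not i.i.d., which the printed hypotheses allow. We do not claim that the conditions of Corollary 1 are the weakest that give (3.6).

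## 5. Proofs

Write $\varepsilon=\hat\eta-q$ and $x=2|\varepsilon|/\hat\mu_2$. On $E_n$ we have $x\le1/4$.

**Proof of Theorem 1(i).** We show that, whenever $\hat\mu_2>0$ and $x<1$,

$$-2\log r(\theta_0)=\frac{n\varepsilon^2}{\hat\mu_2}\sum_{j\ge0}\hat a_j\varepsilon^j,\qquad\sum_{j>k}|\hat a_j\varepsilon^j|\le2x^{k+1}\quad(k\ge0).\tag{5.1}$$

This gives (3.3) on $E_n$. By (AS2) and (AS3), almost surely $E_n$ occurs for all large $n$.

*The bound.* Since $\operatorname{Re}(1+\zeta)^{-1}>1/2$ for $|\zeta|<1$, we have $|v(z)|\ge\hat\mu_2/2$ for $|z|<1$. Cauchy's estimate gives $|\beta_j|\le(2/\hat\mu_2)^{j+1}$, so

$$|\hat a_j\varepsilon^j|\le\frac{4x^j}{(j+1)(j+2)}.$$

The sum over $j>k$ is at most $4x^{k+1}/(k+2)\le2x^{k+1}$.

*The series.* Put

$$f(z)=zv(z)=\varepsilon-\sum_i\frac{\hat p_iU_i}{1+zU_i}.\tag{5.2}$$

Its only zero in the unit disc is a simple zero at the origin. Fix $\rho\in(x,1)$ and let $t$ be real with $|t|<\rho\hat\mu_2/2$; this range includes $\varepsilon$. On the circle $|z|=\rho$ we have $|f|>|t|$. By Rouché's theorem, $f(z)=t$ has exactly one root $\lambda(t)$ inside the circle. It is real, since its conjugate is also a root. The residue theorem, a geometric series and integration by parts give

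$$\lambda(t)=\frac1{2\pi\mathrm i}\oint\frac{zf'(z)}{f(z)-t}\,dz=\sum_{j\ge1}\frac{t^j}{j}\,\frac1{2\pi\mathrm i}\oint\frac{dz}{f(z)^j}=\sum_{j\ge0}\frac{\beta_jt^{j+1}}{j+1}.\tag{5.3}$$

There is no constant term because $\lambda(0)=0$.

Let $p_i^*=\hat p_i/(1+\lambda(\varepsilon)U_i)>0$. By (5.2), $\sum_ip_i^*U_i=0$, and therefore $\sum_ip_i^*=\sum_ip_i^*(1+\lambda(\varepsilon)U_i)=1$. For any positive probability vector $\boldsymbol p$ with $\sum_ip_iU_i=0$, the inequality $\log u\le u-1$ gives

$$\sum_i\hat p_i\log(p_i/p_i^*)\le\sum_ip_i(1+\lambda(\varepsilon)U_i)-1=0.$$

Thus $\boldsymbol p^*$ attains the supremum in (3.1), and $-\log r(\theta_0)=n\ell(\varepsilon)$, where $\ell(t)=\sum_i\hat p_i\log(1+\lambda(t)U_i)$.

Now $\ell(0)=0$, and $\ell'(t)=(\varepsilon-t)\lambda'(t)$ by (5.2). Integrating by parts,

$$-\log r(\theta_0)=n\int_0^\varepsilon\lambda(t)\,dt.$$

Termwise integration of (5.3) proves (5.1).

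*The coefficients.* Put $d_j=\hat\mu_{j+2}/\hat\mu_2$. Then $v=\hat\mu_2(1-y)$ with $y=d_1z-d_2z^2+d_3z^3-d_4z^4+\cdots$. By (3.2) and the binomial series,

$$\binom{j+2}2\hat\mu_2^j\hat a_j=[z^j]\sum_{s=0}^j\binom{j+s}sy^s.$$

For $j=1,\dots,4$ this reads

$$\begin{aligned}
3\hat\mu_2\hat a_1&=2d_1,\\
6\hat\mu_2^2\hat a_2&=-3d_2+6d_1^2,\\
10\hat\mu_2^3\hat a_3&=4d_3-10(2d_1d_2)+20d_1^3,\\
15\hat\mu_2^4\hat a_4&=-5d_4+15(d_2^2+2d_1d_3)-35(3d_1^2d_2)+70d_1^4,
\end{aligned}$$

which is (3.4). □

**Proof of Theorem 1(ii).** Work on $E_n$, and let $Q=C_n^2\varepsilon^2/\hat\mu_2$. By (5.1) with $k=0$, both $T_n$ and $A_n^{(k)}$ are at least $Q/2$. If either is at most $b$, then $Q\le2b$ and $x^2=4Q/(C_n^2\hat\mu_2)\le8b/(\sigma C_n^2)$. In that case (5.1) gives

$$|T_n-A_n^{(k)}|\le2Qx^{k+1}\le\Delta_n:=4b(8b/\sigma)^{(k+1)/2}C_n^{-(k+1)}.$$

Take $n$ so large that $\tilde c_n\pm\Delta_n\in[a,b]$. Within $E_n$, the events $\{T_n\le\tilde c_n\}$ and $\{A_n^{(k)}\le\tilde c_n\}$ can then differ only where $\tilde c_n-\Delta_n<A_n^{(k)}\le\tilde c_n+\Delta_n$. So the left side of (3.5) is at most

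$$\pi_n+F_{n,k}(\tilde c_n+\Delta_n)-F_{n,k}(\tilde c_n-\Delta_n)\le\pi_n+2\|F_{n,k}-G_0\|_{[a,b]}+2\Delta_n\sup_{[a,b]}G_0'.\qquad\square$$

**Proof of Corollary 1.** We give a quantitative form of a familiar consistency argument; compare Groeneboom and Wellner (1992) and van der Vaart and Wellner (2000). We use the inequality of Hoeffding (1963): a sum of $n$ independent variables in $[0,K]$ falls more than $nu$ below its mean with probability at most $e^{-2nu^2/K^2}$.

In each model, subject $i$ has at most $N$ censoring times (take $N=2$ where $N$ is not already defined). They cut the line into intervals, in at most one of which, the *window*, $X_i$ is recorded exactly. Let $D_i$ be the union of the window and the censoring times. Let $I_i$ be $\{X_i\}$ if $X_i$ is in the window, and otherwise the interval containing $X_i$. Let $F$ be the unadjusted NPMLE, with any missing mass placed at one point beyond all observations. It maximizes $\prod_iF(I_i)$, and the maximum is positive.

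*Step 1: accuracy on the sets $D_i$.* Partition the line into $M$ intervals, open on the left and of $F_0$-mass $1/M$ each, called *bins*. Let $F^*$ give each bin mass $1/M$, distributed in proportion to $F$, or to $F_0$ if the bin is $F$-null. Then $\|F^*-F_0\|\le1/M$. Differentiating the log-likelihood at $F$ in the direction $F^*-F$ gives

$$\sum_iF^*(I_i)/F(I_i)\le n.\tag{5.4}$$

The *cells* of subject $i$ are the bins contained in its window, together with its intervals other than the window. They are disjoint and miss at most $2/M$ of the $F_0$-mass. Put $\alpha_J=1/M$ for a cell $J$ of the first kind and $\alpha_J=(F_0(J)-2/M)^+$ for one of the second kind. Then $\alpha_J\le\min\{F_0(J),F^*(J)\}$.

Round $F$ to the d.f. $\Phi=\lfloor M^2F\rfloor/M^2$, and put $\gamma_J=\Phi(J)+M^{-2}$. Then $F(J)\le\gamma_J\le F(J)+2M^{-2}$. If $X_i$ lies in the cell $J$, the $i$th term of (5.4) equals $F^*(J)/F(J)$. Hence, with $J$ running over the cells of subject $i$,

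$$\sum_i\sum_JI\{X_i\in J\}\,\alpha_J/\gamma_J\le n.$$

Condition on the censoring variables. The $\gamma_J$ depend only on the values of the monotone function $\Phi$ at fewer than $nN+M$ fixed points, so there are at most $(nN+M)^{M^2}$ possibilities. For each fixed possibility, the $n$ inner sums are independent and lie in $[0,M^2]$. By Hoeffding's inequality and a union bound, outside an event of probability at most $(nN+M)^{M^2}e^{-2n/M^6}$,

$$\frac1n\sum_i\sum_J\frac{\alpha_J^2}{\gamma_J}\le\frac1n\sum_i\sum_J\frac{F_0(J)\alpha_J}{\gamma_J}\le1+\frac1M.$$

For each subject, $\sum_J|\alpha_J-F_0(J)|$ and $\sum_J|\gamma_J-F(J)|$ are $O(1/M)$, with constants depending only on $N$. In particular, $\sum_J(2\alpha_J-\gamma_J)\ge1-O(1/M)$. The identity $\alpha^2/\gamma=2\alpha-\gamma+(\alpha-\gamma)^2/\gamma$ and the Cauchy–Schwarz inequality now give

$$\frac1n\sum_ie_i^2=O(1/M),\qquad e_i=\sum_J|F(J)-F_0(J)|.\tag{5.5}$$

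If $t\in D_i$, the cells on either side of $t$ miss at most $3/M$ of the $F_0$-mass on that side. Bounding $F(t)$ and $1-F(t)$ below by sums over these cells yields

$$|F(t)-F_0(t)|\le e_i+3/M,\qquad t\in D_i.\tag{5.6}$$

*Step 2: uniform accuracy.* Fix a partition of the line into $L$ intervals of $F_0$-mass $1/L$. There is $\omega>0$ such that, outside an event of exponentially small probability, each of them meets at least $\omega n$ of the sets $D_i$. For partly interval censored data this holds because $D_i=\mathbb R$ for $i\le n_1$. In the other models, each interval meets $D_1$ with positive probability; otherwise it would almost surely contain no $W_j$, contradicting consistency. Hoeffding's inequality then applies.

Choose $M$ large in terms of $L$, $\omega$ and $N$. By (5.5) and (5.6), each of the $L$ intervals contains a point where $|F-F_0|\le1/L$. Monotonicity gives $\|F-F_0\|\le3/L$, so the atoms of $F$ have mass at most $6/L$. Passing from $F$ to $\hat F_n$ moves at most one atom. Hence $\|\hat F_n-F_0\|\le9/L$ outside an event of exponentially small probability.

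*Step 3: the event $E_n$.* Replacing each $H_i(\theta_0)$ by $I\{W_i\le\theta_0\}$ turns $\hat\eta$ into $\hat F_n(\theta_0)$, and $\hat\mu_2$ into $2\sigma+(1-2q)(\hat F_n(\theta_0)-q)$. The replacement affects at most one index, whose weight is at most $2\|\hat F_n-F_0\|$. So $|\hat\eta-q|$ and $|\hat\mu_2-2\sigma|$ are both at most $3\|\hat F_n-F_0\|$. Taking $27/L\le\sigma/8$ gives $\pi_n=O(e^{-\kappa n})$, and (3.6) follows from (3.5). □

## Appendix

**Proof of (3.1).** If $R(\boldsymbol p)>0$, then every $p_i$ is positive, so $\tilde F_{\boldsymbol p}$ increases strictly and continuously from $0$ to $1$ on $[0,W_m]$. For such $\boldsymbol p$, the quantile $\tilde F_{\boldsymbol p}^{-1}(q)$ is continuous in $\boldsymbol p$, and it equals $\theta_0$ exactly when $\sum_ip_iU_i=0$. This proves the first assertion. By compactness, that supremum is attained unless the constraint set is empty.

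The set $\{\boldsymbol p:R(\boldsymbol p)\ge c_n\}$ is compact and contains $\hat{\boldsymbol p}$. It is convex because $\log R$ is concave. Its image under the quantile map is therefore $[X_L,X_U]$. This image contains $\theta_0$ exactly when some $\boldsymbol p$ has $\sum_ip_iU_i=0$ and $R(\boldsymbol p)\ge c_n$, that is, when $r(\theta_0)\ge c_n$. □
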